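# On the Area and Quantiles of SAM Maps in Electromagnetic Imaging

Claude

*Autonomous unpublished manuscript*

**Abstract**

A synthetic aperture magnetometry (SAM) map is normally read through its peaks. We ask what its area measures. We consider $k$ uncorrelated sources in white noise whose locations and orientations lie on a short smooth curve crossing the imaging slices. The lead field is assumed smooth and nondegenerate, and all signal eigenvalues lie well above the noise level. We show that the profile of slice maxima is asymptotically proportional to an equal-weight mixture of $k$ Cauchy densities. To leading order, its area does not depend on the powers or spacings of the sources, and the sources lie at its quantiles of orders $(2j-1)/(2k)$. In particular, two sources lie at the quartiles.

With $n$ sensors, fixed powers and spacing $n^{-\alpha}$, where $0<\alpha<1/(2k-2)$, the highest parts of the map move to $k-1$ false locations once $\alpha>1/(2k-1)$. The quantiles of the population map still recover every source when $\alpha<2/(4k-3)$. For independent Gaussian data, $2n$ time samples suffice to keep this advantage, over its whole range if $k\ge3$ and over part of it if $k=2$.

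*Keywords:* MEG neuroimaging, beamforming, closely spaced sources, Cauchy mixtures, source localization

## 1. Introduction

Consider $n$ sensors whose readings at times $t_1,\dots,t_J$ follow the model

$$\mathbf Y(t)=\sqrt n\sum_j \mathbf x_j\beta_j(t)+\varepsilon(t). \tag{1}$$

Here $\mathbf x_j$ is the unit lead field vector determined by the location and orientation of source $j$. The time-courses $\beta_j$ are centred and uncorrelated, with powers $\gamma_j$. The noise is uncorrelated with them and has covariance $\sigma_0^2I_n$. In magnetoencephalography (MEG), the sources are often sought by scanning the SAM index

$$\mathrm{SAM}(\mathbf x)=\frac{\mathbf x^TC^{-1}\mathbf x}{\mathbf x^TC^{-2}\mathbf x}$$

over candidate lead field vectors, where $C$ is the sensor covariance (Robinson and Vrba, 1998). The same ratio was used earlier for antenna arrays (Borgiotti and Kaplan, 1979) and in spectral estimation (Lagunas and Gasull, 1984).

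The index is well understood near an isolated source. Sekihara et al. (2005) studied the bias and resolution of this and related filters, and Zhang et al. (2014) proved consistency for separable sources. The work closest to ours is Zhang (2015). It gives a sure screening theorem and the shape of each peak for two sources, under a regularity condition on the lead field and with $J\gg n^2\log n$. It also summarizes a map by its maxima over transverse slices, and it leaves the determination of the number of sources open.

For close sources, resolution curves have long been computed in array processing (Gabriel, 1980; Barabell et al., 1998). Kaveh and Barabell (1986) obtained the resolution threshold of the MUSIC method of Schmidt (1986). The eigenstructure of a cluster was described by Lee (1992), and Wen et al. (2026) recently found optimal Bayes rates in a single-snapshot model.

Analyses of the SAM map have concentrated on the positions, heights and widths of its peaks. We ask a different question. Suppose the slice maxima of Zhang (2015) are kept in their spatial order and treated as a density. What does its total mass measure, and where do the sources lie within that mass?

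We answer this for $k$ sources on a short smooth curve, possibly with other sources elsewhere. We assume a nondegenerate lead field and signal eigenvalues well above the noise level.

1. The profile is close to a multiple of an equal-weight mixture of $k$ Cauchy densities. Its area is close to $\pi kR$, where $R$ depends only on the geometry. The sources lie near the quantiles of orders $(2j-1)/(2k)$. The error bounds are non-asymptotic and do not restrict the ratios of powers or of gaps.
2. For fixed powers and spacing $n^{-\alpha}$, the highest parts of the map leave the sources at $\alpha=1/(2k-1)$. The population quantiles remain accurate for $\alpha<2/(4k-3)$.
3. For independent Gaussian data, an explicit monotone correction of the sample map makes both effects visible with $J=2n$.
4. For two equal sources, Gaussian data, $J\ge 2n$ proportional to $n$ and $1/4<\alpha<1/3$, the ordinary sample SAM index is higher at the sources than at their midpoint. The MUSIC index is not.

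To our knowledge, the area and quantile laws are new even for two sources. We claim no priority for the population exponent $1/3$ for a pair of sources, which may be implicit in the resolution curves just cited.

Section 2 defines the procedure and Section 3 gives its theory. Section 4 treats thresholding, Section 5 works out two examples, and Section 6 concludes. All proofs are in the Appendix.

## 2. Methodology

### 2.1. SAM index and slice profile

Let $z$ be the coordinate across slices. Let $\xi\in\mathbb R^d$ collect the position within a slice and the orientation; $d=0$ is allowed. Write $\mathbf x(z,\xi)$ for the unit lead field vector. We scan a compact region $\Omega$ with slices $\Omega_z$, where $z$ runs over an interval $\mathcal I$. The normalized map and its *slice profile* are

$$U(z,\xi)=\mathrm{SAM}(\mathbf x(z,\xi))/\sigma_0^2,\qquad S(z)=\max_{\xi\in\Omega_z}U(z,\xi)-1 .$$

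Since $C\succeq\sigma_0^2I_n$, we have $U\ge1$ and $S\ge0$.

We use two estimates $\hat U$ of $U$. The *plug-in map* replaces $C$ and $\sigma_0^2$ by estimates $\hat C$ and $\hat\sigma_0^2$. The *corrected map* starts from the index $\widehat{\mathrm{SAM}}$ computed with $\hat C=J^{-1}\sum_i\mathbf Y(t_i)\mathbf Y(t_i)^T$, and is defined by

$$\frac1{\hat U}=\max\left\{\frac{(1-c)\hat\sigma_0^2}{\widehat{\mathrm{SAM}}}-\frac c{1-c},\ \frac1J\right\},\qquad c=\frac nJ . \tag{2}$$

In either case, put $\hat S(z)=\{\max_{\xi\in\Omega_z}\hat U(z,\xi)-1\}_+$.

### 2.2. Quantile filter

Suppose the region holds a cluster of $k$ sources. For $1\le j\le k$, let $\hat z_j$ be the smallest solution of

$$\int_{\mathcal I\cap(-\infty,\hat z_j]}\hat S(z)\,dz=\frac{2j-1}{2k}\int_{\mathcal I}\hat S(z)\,dz, \tag{3}$$

and let $\hat\xi_j$ maximize $\hat U(\hat z_j,\cdot)$ over that slice. We estimate source $j$ by $(\hat z_j,\hat\xi_j)$. The rule needs no threshold and no knowledge of the powers.

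## 3. Filter theory

### 3.1. Reparametrization

Suppose the cluster lies on a smooth curve $\xi=\xi_0(z)$. Subtracting $\xi_0(z)$ from $\xi$ leaves the slice maxima unchanged, so the procedure does not need to know the curve. We may therefore place the sources at

$$(z_j,0),\qquad -\Delta\le z_1<\dots<z_k\le\Delta .$$

For two sources the curve can be a straight line. Its slope is bounded whenever their difference in $\xi$, including orientation, is at most a constant times their difference in $z$.

We allow $q\ge0$ further sources with unit lead field vectors $\mathbf y_1,\dots,\mathbf y_q$. Then

$$C=\sigma_0^2(I_n+K),\qquad K=\sum_{j=1}^k\lambda_j\mathbf x_j\mathbf x_j^T+\sum_{l=1}^q\lambda_l'\mathbf y_l\mathbf y_l^T,$$

where $\mathbf x_j=\mathbf x(z_j,0)$, $\lambda_j=n\gamma_j/\sigma_0^2>0$, and the $\lambda_l'>0$ are defined in the same way.

### 3.2. Identifiability

Put $\mathbf a_i=\partial_z^i\mathbf x(0,0)/i!$ and $N=\partial_\xi\mathbf x(0,0)$, and fix $M\ge1$.

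**Condition (B1):** On $\{|z|\le1/M,\ |\xi|\le1/M\}$, the partial derivatives of $\mathbf x$ up to order $k+1$ are continuous and have norm at most $M$.

**Condition (B2):** The matrix $(\mathbf a_0,\dots,\mathbf a_k,N,\mathbf y_1,\dots,\mathbf y_q)$ has full column rank, with least singular value at least $1/M$.

Condition (B2) is the analogue, for merging locations, of the usual requirement that lead fields at distinct locations be linearly independent. Define

$$\begin{aligned}
A&=\operatorname{dist}\big(\mathbf a_{k-1},\ \operatorname{span}\{\mathbf a_0,\dots,\mathbf a_{k-2},\mathbf y_1,\dots,\mathbf y_q\}\big),\\
B&=\operatorname{dist}\big(\mathbf a_k,\ \operatorname{span}\{\mathbf a_0,\dots,\mathbf a_{k-1},N,\mathbf y_1,\dots,\mathbf y_q\}\big),
\end{aligned}$$

and $R=A/B$. Both $A$ and $B$ lie in $[1/M,M]$. The powers and spacings enter through

$$\omega(z)=\prod_{j=1}^k(z-z_j),\qquad w_j=\frac1{AB\lambda_j\,\omega'(z_j)^2},\qquad w=\sum_{j=1}^k w_j,\qquad \epsilon=w+\sum_{l=1}^q\frac1{\lambda_l'} .$$

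By Lemma 6.1, $1/\epsilon$ has the order of the least nonzero eigenvalue of $K$.

**Condition (B3):** There are $0<\delta'\le c_*$ and $0<\delta\le c_*\delta'$ such that $\Delta\le\delta/4$, $\epsilon\le\delta$, and

$$[-\delta/2,\delta/2]\subseteq\mathcal I\subseteq[-\delta,\delta],\qquad \{|\xi|\le\delta'/2\}\subseteq\Omega_z\subseteq\{|\xi|\le\delta'\}\quad(z\in\mathcal I).$$

Here $c_*>0$ is a sufficiently small constant depending only on $k,d,q,M$.

The scan region thus surrounds the cluster but need not be centred on it. Unless stated otherwise, implied constants depend only on $k,d,q,M$. The symbol $O_\delta$ allows dependence on $\delta$ as well.

### 3.3. Shape of the profile

Define

$$m(z)=\sum_{j=1}^k\frac{w_j}{z_j-z},\qquad g(z)=\frac{m'(z)}{1+m(z)^2},\qquad G(z)=\int_{-\infty}^zg(u)\,du .$$

Removable singularities are always filled in by continuity. In particular, $g(z_j)=1/w_j$.

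**Proposition 3.1.** *The equation $m(\phi)=i$ has $k$ roots $\phi_1,\dots,\phi_k$, counted with multiplicity, all in the upper half-plane. Moreover,*

$$g(z)=\sum_{j=1}^k\frac{\operatorname{Im}\phi_j}{|z-\phi_j|^2},\qquad \tan G=m,\qquad G(z_j)=\Big(j-\frac12\Big)\pi,\qquad G(\infty)=k\pi .$$

Thus $g/(k\pi)$ is an equal-weight Cauchy mixture, and $z_j$ is exactly its quantile of order $(2j-1)/(2k)$. These identities are familiar from resonance scattering, where $G$ is a phase shift; see, for example, Sokolov and Zelevinsky (1989). Our main result is that the SAM profile has this form.

**Theorem 3.1.** *Under (B1)–(B3), uniformly for $z\in\mathcal I$,*

$$S(z)=R\,g(z)\{1+O(|z|+\Delta+\epsilon)\}+O\big(\min\{1,|m(z)|\}+\epsilon\big). \tag{4}$$

*With $b=\Delta+\epsilon\log(1/\epsilon)$,*

$$\int_{\mathbb R}|S\,1_{\mathcal I}-Rg|\,dz=O_\delta(b),\qquad \int_{\mathcal I}S\,dz=\pi kR+O_\delta(b). \tag{5}$$

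**Remark 3.1.** Let $k=2$ and $q=0$, and put $\psi_n=n\{1-(\mathbf x_1^T\mathbf x_2)^2\}$. Then $w_j=R\sigma_0^2\{1+O(\Delta)\}/(\gamma_j\psi_n)$. For fixed powers, $\epsilon\to0$ is therefore the condition $\psi_n\to\infty$ of Zhang (2015), and (4) recovers the height $\gamma_j\psi_n$ found there.

Condition (A6) of that paper is meant to make the distance from a lead field vector to the span of the sources comparable with its distance to the nearer source. This fails for a smooth lead field as $\Delta\to0$. By Lemma 6.1, the ratio of the two distances is $O(\Delta)$ on the curve between the sources. Theorem 3.1 covers the regime left out.

### 3.4. Convergence of the estimated map

We measure the accuracy of a map by $e=\sup_\Omega|\hat U/U-1|$. Let $H=\sup_\Omega U$.

**Theorem 3.2.** *(a) If $\hat C$ is symmetric, $\|\hat C-C\|\le e_0\sigma_0^2$ and $|\hat\sigma_0^2/\sigma_0^2-1|\le e_0\le1/4$, then the plug-in map has $e=O(e_0)$.*

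*(b) Consider a sequence of models satisfying (B1)–(B3), with $k,d,q,M$ fixed and $J\to\infty$. Suppose that the $\mathbf Y(t_i)$ are independent $N(0,C)$, that $J\ge2n$ and $\|C\|\le\sigma_0^2J^2$, and that $\hat\sigma_0^2/\sigma_0^2=1+O_p(\sqrt{\log J/J})$. If*

$$e_J=\sqrt{\frac{H\log J}{J}}+\frac{H\sqrt{n\log J}}{J}\to0,$$

*then the corrected map (2) has $e=O_p(e_J)$.*

**Remark 3.2.** Part (a) covers the thresholded covariance estimator used by Zhang (2015), since entrywise errors of order $\sqrt{\log n/J}$ give $e_0$ of order $n\sqrt{\log n/J}$. In part (b), bounded powers and a fixed noise level give $H=O(n)$, so $J\gg n^{3/2}\sqrt{\log n}$ always suffices. Close sources can make $H$ much smaller. A Gaussian pre-stimulus record of length proportional to $J$ provides a suitable $\hat\sigma_0^2$.

The pointwise distribution theory behind (2) is classical (Capon and Goodman, 1970; Steinhardt, 1991). Mestre and Lagunas (2008) introduced a related correction for MUSIC.

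### 3.5. Bounds for filtering errors

**Theorem 3.3.** *Assume (B1)–(B3), and let $\hat U$ be continuous. Suppose that $b+e$ is below a positive constant depending only on $k,d,q,M,\delta$. Then*

$$\int_{\mathcal I}\hat S\,dz=\pi kR+O_\delta(b+e),\qquad \max_j|\hat z_j-z_j|=O_\delta\big(w(b+e)\big).$$

*If $k\ge2$, then also $\max_j|\hat\xi_j|=O_\delta(w(b+e))$.*

**Remark 3.3.** Suppose the curve and the lead fields of the other sources are known. Then $R=R_k$ can be computed for each candidate $k$. For small $b+e$, the area identifies $k$ among any fixed finite set of candidates with distinct values of $kR_k$. The peaks need not be separate for this.

To express the bounds as rates, we let a cluster of fixed shape shrink.

**Condition (B4):** We have $k\ge2$, $n\to\infty$, $z_j=\Delta s_j$ and $\Delta=n^{-\alpha}$, where $0<\alpha<1/(2k-2)$. The distinct numbers $s_j\in[-1,1]$, all source powers, and $\sigma_0,k,d,q,M,\delta,\delta'$ are fixed.

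Under (B4), implied constants may depend on all these fixed quantities, and

$$w_j\asymp w\asymp\epsilon\asymp n^{(2k-2)\alpha-1}\to0 .$$

**Corollary 3.1.** *Under (B1)–(B4), we have $\max_j(|\hat z_j-z_j|+|\hat\xi_j|)=o_p(\Delta)$ in each of the following cases.*

*(i) $\hat U=U$ and $\alpha<2/(4k-3)$.*

*(ii) $\hat U$ is the corrected map, the data and $\hat\sigma_0^2$ are as in Theorem 3.2(b), $J\ge2n$ is arbitrary, and*

$$\frac1{4k-4}<\alpha<\min\left\{\frac2{4k-3},\ \frac5{8k-2}\right\}.$$

The upper limit in (ii) is $5/14$ for $k=2$. For every $k\ge3$ it is the same as in (i).

## 4. Choice of threshold in mapping

We now compare the quantile filter with thresholding. Let $D_n=\{z\in\mathcal I:\hat S(z)\ge h_n\}$ be the set of retained slices. Under (B4), the function

$$\mu(s)=\sum_{j=1}^k\frac{w_j/w}{s_j-s}$$

does not depend on $n$. It has exactly $k-1$ zeros, one strictly between each pair of neighbouring $s_j$.

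**Theorem 4.1.** *Assume (B1)–(B4) and $e=o_p(1)$. The following limits hold in Hausdorff distance, in probability.*

*(a) If $\alpha<1/(2k-1)$ and $1+w/\Delta^2\ll h_n\ll1/w$, then $D_n/\Delta\to\{s_1,\dots,s_k\}$.*

*(b) If $\alpha>1/(2k-1)$ and $1/w\ll h_n\ll w/\Delta^2$, then $D_n/\Delta$ tends to the set of zeros of $\mu$.*

*Such thresholds exist in both cases. In case (b), with probability tending to one, every global maximizer of $\hat U$ is at distance at least a constant times $\Delta$ from every source.*

For two sources, the false location in (b) is the centroid $(\gamma_1z_1+\gamma_2z_2)/(\gamma_1+\gamma_2)$. The false peak is narrow compared with the gap, and its height exceeds the heights at the true sources by a diverging factor. A sharp SAM peak is therefore not evidence of an accurate location.

For example, take $k=2$, $1/3<\alpha<5/14$ and $J=2n$ Gaussian samples. The maximum of the corrected map misses both sources, while the quartiles of the same map find both.

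Below the transition, the index compares well with two standard alternatives. These are the minimum-variance power $1/(\mathbf x^T\hat C^{-1}\mathbf x)$ and the MUSIC index $1/\|\hat\Pi\mathbf x\|^2$. For two sources, $\hat\Pi$ projects onto the orthogonal complement of the two leading eigenvectors of the sample covariance $\hat C$.

**Theorem 4.2.** *Assume (B1)–(B4) with $k=2$, $q=0$, $\gamma_1=\gamma_2$, $z_1=-\Delta$, $z_2=\Delta$ and $1/4<\alpha<1/3$. Let the data be independent $N(0,C)$, with $J\ge2n$ and $n/J\to c_0>0$. Put $\mathbf x_0=\mathbf x(0,0)$. Then*

$$P\left\{\min_{j=1,2}\widehat{\mathrm{SAM}}(\mathbf x_j)>\widehat{\mathrm{SAM}}(\mathbf x_0)\right\}\to1 .$$

*For both the minimum-variance power and the MUSIC index, the ratio of the value at $\mathbf x_0$ to the value at either source tends to $2$ in probability.*

The failure of MUSIC here agrees with the fourth-power law of Kaveh and Barabell (1986). The theorem shows that the uncorrected SAM index passes that limit, in the sense of this midpoint criterion, without being given the number of sources.

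## 5. Numerical illustration

The values in this section come from the formulas above, not from simulation.

For two equal sources at $\pm\Delta$,

$$g(z)=\frac{w(z^2+\Delta^2)}{(z^2-\Delta^2)^2+w^2z^2}.$$

Put $\theta=w/\Delta$ and $u=1+z^2/\Delta^2\ge1$. Then $1/g$ is proportional to $u+(4-\theta^2)/u+\theta^2-4$. Hence $g$ is bimodal exactly when $\theta<\sqrt3$, with modes at $\pm\Delta(\sqrt{4-\theta^2}-1)^{1/2}$.

**Table 1:** Modes and quartiles of $g$, in units of $\Delta$.

| $\theta$ | Modes | Quartiles | $g(0)/g(\Delta)$ |
|---|---|---|---|
| 0.5 | $\pm0.968$ | $\pm1$ | 0.125 |
| 1 | $\pm0.856$ | $\pm1$ | 0.5 |
| 1.5 | $\pm0.568$ | $\pm1$ | 1.125 |
| 2 | 0 | $\pm1$ | 2 |
| 4 | 0 | $\pm1$ | 8 |

At $\theta=2$ we get $g(z)=2\Delta/(z^2+\Delta^2)$. This has exactly the Cauchy shape produced by a single source.

The area can still distinguish the two cases. Take $d=q=0$, and let $\mathbf x(z)$ be proportional to $(z^i/\sqrt{i!})_{0\le i<n}$ with $n>k$. This is a finite-dimensional version of the Gaussian coherence $e^{-(z-z')^2/2}$. Here $A=1/\sqrt{(k-1)!}$ and $B=1/\sqrt{k!}$, so the limiting area is $\pi k^{3/2}$. It equals $3.14$, $8.89$ and $16.32$ for one, two and three sources.

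## 6. Discussion and conclusion

For a cluster on a curve, the powers and spacings determine the centres and widths of the Cauchy components of the SAM profile, but not their masses. Interference can therefore merge and displace the peaks while preserving the mass to the left of each source. This is why the quantiles remain accurate after the peaks have failed.

The theory assumes uncorrelated sources, white noise, a known lead field and continuous scanning. For $k\ge3$, lying on a smooth curve is a real restriction. Condition (B2) has to be checked for each head model. The results concern the information in a SAM map. They make no comparison with likelihood methods or bias-corrected MUSIC, and we have not shown that the exponents in Corollary 3.1 are sharp.

## Appendix

We take $\sigma_0=1$ by rescaling. Let $V$ be the range of $K$, let $\Pi$ project onto $V^\perp$, and let $K^+$ be the Moore–Penrose inverse. Let $L_j(z)=\omega(z)/\{(z-z_j)\omega'(z_j)\}$ be the Lagrange polynomials, and put

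$$\bar{\mathbf x}(z)=\sum_jL_j(z)\mathbf x_j,\qquad \rho(z,\xi)=\|\Pi\mathbf x(z,\xi)\|,\qquad P(z)=B|\omega m|,\qquad T(z)=AB\,\omega^2m' .$$

The functions $\omega m$ and $\omega^2m'$ are polynomials, and $P(z_j)>0$.

**Lemma 6.1.** *Under (B1)–(B3), $\dim V=k+q$ and $\|K^+\|\asymp\epsilon$. Uniformly on $\Omega$,*

$$\bar{\mathbf x}^TK^+\bar{\mathbf x}=\sum_jL_j^2/\lambda_j=T,\qquad \|K^+\bar{\mathbf x}\|=\{1+O(\Delta)\}P+O(w|\omega|), \tag{6}$$

$$\rho\asymp|\omega|+|\xi|,\qquad \|\mathbf x-\bar{\mathbf x}\|=O(\rho),\qquad \min_{\xi\in\Omega_z}\rho=B|\omega|\{1+O(|z|+\Delta)\}. \tag{7}$$

*Proof.* By the Hermite–Genocchi formula and (B1), a divided difference of $\mathbf x(\cdot,0)$ of order $i\le k$, with nodes in $[-s,s]$, equals $\mathbf a_i+O(s)$.

Order the $k$ nodes in any way, and let $\mathbf f_i$ be the divided difference on the first $i+1$ of them. The columns of $F=(\mathbf f_0,\dots,\mathbf f_{k-1},\mathbf y_1,\dots,\mathbf y_q)$ span $V$. We have $F=F_0+O(\Delta)$, where $F_0$ has $\mathbf a_i$ in place of $\mathbf f_i$. By (B2), both matrices have singular values bounded above and below. On such matrices, the dual basis $F(F^TF)^{-1}$ and the projection onto the range are Lipschitz functions of $F$. Thus $\dim V=k+q$ and $\Pi=\Pi_0+O(\Delta)$, where $\Pi_0$ projects onto the orthogonal complement of the range of $F_0$.

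Place $z_j$ last, and let $\mathbf u_j\in V$ be the dual vector of $\mathbf f_{k-1}$. Then $\|\mathbf u_j\|=\{1+O(\Delta)\}/A$. This vector is orthogonal to the $\mathbf y_l$ and to the $\mathbf x_i$ with $i\ne j$. Since $\mathbf f_{k-1}=\sum_i\mathbf x_i/\omega'(z_i)$, we also have $\mathbf u_j^T\mathbf x_j=\omega'(z_j)$.

For $i\ne j$, compare two orderings that end in $(z_i,z_j)$ and $(z_j,z_i)$ and otherwise agree. Their matrices differ only in the column $\mathbf f_{k-2}$, by $(z_i-z_j)\mathbf f_{k-1}$. Hence

$$\|\mathbf u_i-\mathbf u_j\|=O(|z_i-z_j|). \tag{8}$$

The basis of $V$ dual to $\mathbf x_1,\dots,\mathbf x_k,\mathbf y_1,\dots,\mathbf y_q$ consists of the vectors $\mathbf u_j/\omega'(z_j)$ and the last $q$ dual vectors $\mathbf u_l'$ of $F$. The latter have norms of order one. Therefore

$$K^+=AB\sum_jw_j\mathbf u_j\mathbf u_j^T+\sum_l\mathbf u_l'\mathbf u_l'^T/\lambda_l',$$

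and $\|K^+\|\asymp\operatorname{tr}K^+\asymp\epsilon$. Since $\mathbf u_j^T\bar{\mathbf x}=\omega(z)/(z-z_j)$ and $\mathbf u_l'^T\bar{\mathbf x}=0$, we obtain the first part of (6), and also

$$K^+\bar{\mathbf x}=AB\,\omega(z)\sum_j\frac{w_j}{z-z_j}\mathbf u_j .$$

Let $z_i$ be a node nearest to $z$, so that $|z_i-z_j|\le2|z-z_j|$ for all $j$. By (8), $K^+\bar{\mathbf x}=-AB\,\omega m\,\mathbf u_i+O(w|\omega|)$. Taking norms completes (6).

The interpolation remainder $\mathbf x(z,0)-\bar{\mathbf x}(z)$ is $\omega(z)$ times the divided difference on $z_1,\dots,z_k,z$. Expanding also in $\xi$ gives

$$\mathbf x-\bar{\mathbf x}=\omega\mathbf a_k+N\xi+O\big((|z|+|\xi|+\Delta)(|\omega|+|\xi|)\big).$$

By (B2), $\rho_0=\|\Pi_0(\omega\mathbf a_k+N\xi)\|\asymp|\omega|+|\xi|$. Because $\Pi\bar{\mathbf x}=0$,

$$\rho=\rho_0\{1+O(|z|+|\xi|+\Delta)\}.$$

For small $c_*$ this proves the first two parts of (7).

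The minimum of $\rho_0$ over $\xi\in\mathbb R^d$ is $B|\omega|$. Comparison with $\xi=0$ shows that the minimizers of $\rho_0$ and of $\rho$ both satisfy $|\xi|=O(|\omega|)$. Since $|\omega|\le|z|+\Delta\le2c_*\delta'$, the minimizer of $\rho_0$ lies in $\Omega_z$. The last part of (7) follows. ∎

**Lemma 6.2.** *Under (B1)–(B3), uniformly on $\Omega$,*

$$\mathbf x^TK^+\mathbf x=T+O(P\rho+\epsilon\rho^2), \tag{9}$$

$$U-1=\{1+O(\Delta+\epsilon)\}\frac{T}{P^2+\rho^2}+O\left(\frac{P\rho}{P^2+\rho^2}+\epsilon\right). \tag{10}$$

*Proof.* Write $\mathbf x=\bar{\mathbf x}+(\mathbf x-\bar{\mathbf x})$. Lemma 6.1 gives (9) and

$$\|K^+\mathbf x\|=\{1+O(\Delta)\}P+O(\epsilon\rho).$$

By definition,

$$U-1=\frac{\mathbf x^TK(I+K)^{-2}\mathbf x}{\mathbf x^T(I+K)^{-2}\mathbf x}.$$

Every nonzero eigenvalue of $K$ is at least a constant times $1/\epsilon$. The numerator is therefore $\{1+O(\epsilon)\}\mathbf x^TK^+\mathbf x$. The denominator is

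$$\rho^2+\{1+O(\epsilon)\}\|K^+\mathbf x\|^2=\{1+O(\Delta+\epsilon)\}(P^2+\rho^2).$$

Dividing and using (9) gives (10). ∎

**Proof of Proposition 3.1.** The polynomial $\omega(1+im)$ is monic of degree $k$ and does not vanish at any $z_j$. Its roots are therefore the solutions of $m=i$. They lie in the upper half-plane, because

$$\operatorname{Im}m(\phi)=\operatorname{Im}\phi\sum_j\frac{w_j}{|z_j-\phi|^2}.$$

On the real line, the imaginary part of the logarithmic derivative of this polynomial equals both $g$ and $\sum_j\operatorname{Im}\phi_j/|z-\phi_j|^2$.

The function $m$ increases from $0$ to $\infty$ on $(-\infty,z_1)$, from $-\infty$ to $\infty$ between neighbouring nodes, and from $-\infty$ to $0$ on $(z_k,\infty)$. Integrating $g=(\arctan m)'$ over these intervals gives the remaining claims. ∎

**Proof of Theorem 3.1.** By (7), $P/\rho=O(|m|)$ away from the nodes. The last term of (10) is thus $O(\min\{1,|m|\}+\epsilon)$, uniformly in $\xi$. Also by (7),

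$$\max_{\xi\in\Omega_z}\frac T{P^2+\rho^2}=\frac{T}{P^2+B^2\omega^2}\{1+O(|z|+\Delta)\}=Rg\,\{1+O(|z|+\Delta)\}.$$

This proves (4).

For $|z|\ge2\Delta$ we have $|m|\le2w/|z|$ and $g\le m'\le4w/z^2$. Split the integral at $|z|=2\Delta+w$ and use $\int g=k\pi$. This gives

$$\int_{\mathcal I}\big(|z|g+\min\{1,|m|\}\big)\,dz\le(k\pi+2)(2\Delta+w)+12w\log(1/w)=O(b).$$

The other error terms in (4) integrate to $O(\Delta+\epsilon)$. Finally, $\int_{\mathbb R\setminus\mathcal I}g\le16w/\delta$. This proves (5). ∎

**Proof of Theorem 3.2.** (a) Since $C\succeq I$, we have $(1-e_0)C\preceq\hat C\preceq(1+e_0)C$. This controls the numerator of the index up to a factor $1+O(e_0)$. For the denominator, use

$$C^{-1}\mathbf x=\{I+C^{-1}(\hat C-C)\}\hat C^{-1}\mathbf x,\qquad\|C^{-1}(\hat C-C)\|\le e_0 .$$

The estimated noise level contributes one more factor $1+O(e_0)$.

(b) Write $\hat C=C^{1/2}WC^{1/2}$, where $JW$ is standard Wishart with $J$ degrees of freedom. Fix a point of $\Omega$ and let $\mathbf v=C^{-1/2}\mathbf x/\|C^{-1/2}\mathbf x\|$. Then

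$$\frac1U=\mathbf v^TC^{-1}\mathbf v,\qquad \frac1{\widehat{\mathrm{SAM}}}=\frac{\mathbf v^TW^{-1}C^{-1}W^{-1}\mathbf v}{\mathbf v^TW^{-1}\mathbf v}.$$

In an orthonormal basis beginning with $\mathbf v$, block inversion gives

$$W^{-1}\mathbf v=\kappa\begin{pmatrix}1\\-W_{22}^{-1}W_{21}\end{pmatrix},\qquad\kappa=\mathbf v^TW^{-1}\mathbf v .$$

We use two standard facts (Muirhead, 1982, Theorems 3.2.10 and 3.2.12):

- For a $p$-dimensional standard Wishart matrix $Q$ with $J$ degrees of freedom and an independent unit vector $\mathbf u$, we have $1/(\mathbf u^TQ^{-1}\mathbf u)\sim\chi^2_{J-p+1}$.
- Given $W_{22}$, the vector $W_{22}^{-1}W_{21}$ is $N(0,(JW_{22})^{-1})$.

Hence $J/\kappa\sim\chi^2_{J-n+1}$. Also, $W_{22}^{-1}W_{21}$ is spherically distributed, and its squared norm is a ratio of independent $\chi^2_{n-1}$ and $\chi^2_{J-n+2}$ variables. We may therefore write

$$\frac1{\widehat{\mathrm{SAM}}}=\kappa\left\{\frac1U+\frac{2\mathbf v^TC^{-1}\boldsymbol\zeta}{\chi}+\frac{\boldsymbol\zeta^TC^{-1}\boldsymbol\zeta}{\chi^2}\right\},$$

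where $\boldsymbol\zeta$ is standard Gaussian on $\mathbf v^\perp$ and $\chi^2\sim\chi^2_{J-n+2}$.

Note that $\|C^{-1}\mathbf v\|^2\le1/U$, and that $I-C^{-1}$ has rank $k+q$ and norm at most one. We apply the Gaussian tail bound and the inequality $P(|\chi_p^2-p|\ge2\sqrt{pu}+2u)\le2\exp(-u)$ of Laurent and Massart (2000, Lemma 1). Put $\ell=\log J$. For any fixed $a>0$, the following hold with probability $1-O(J^{-a})$, with constants depending on $a$:

$$(1-c)\kappa=1+O(\sqrt{\ell/J}),\qquad \chi^2=J(1-c)\{1+O(\sqrt{\ell/J})\},$$

$$\mathbf v^TC^{-1}\boldsymbol\zeta=O(\sqrt{\ell/U}),\qquad \boldsymbol\zeta^TC^{-1}\boldsymbol\zeta=n+O(\sqrt{n\ell}+\ell).$$

Since $1\le U\le H$ and $c\le1/2$, substitution yields

$$\frac{1-c}{\widehat{\mathrm{SAM}}}-\frac c{1-c}=\frac1U+O\left(\sqrt{\frac{\ell}{UJ}}+\frac{\sqrt{n\ell}+\ell}{J}\right)=\frac{1+O(e_J)}U . \tag{11}$$

Take $a>6(d+1)$. With probability tending to one, (11) then holds at every point of a $J^{-6}$-net of $\Omega$ with $O(J^{6(d+1)})$ points.

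The singular values of a $J\times n$ standard Gaussian matrix lie within $\sqrt n+u$ of $\sqrt J$ with probability at least $1-2\exp(-u^2/2)$ (Davidson and Szarek, 2001, Theorem II.13). So, with probability tending to one, $\|W\|$ and $\|W^{-1}\|$ are bounded by an absolute constant. The eigenvalues of $C$ and $\hat C$ then lie between a positive constant and $O(J^2)$. By (B1), $1/U$ and $1/\widehat{\mathrm{SAM}}$ have Lipschitz constants $O(J^4)$. Passing from the net to $\Omega$ thus adds a relative error $O(HJ^{-2})=O(e_J)$.

Inserting $\hat\sigma_0^2$ changes the left side of (11) by $O_p\{(U^{-1}+c)\sqrt{\ell/J}\}=O_p(e_J/U)$, uniformly on $\Omega$. Finally, $H/J\to0$, so the truncation in (2) is inactive with probability tending to one. ∎

**Proof of Theorem 3.3.** Put $\nu=b+e$, and let constants depend on $\delta$. Since $|\hat S-S|\le e(1+S)$, (5) gives

$$\int|\hat S\,1_{\mathcal I}-Rg|\,dz=O(\nu).$$

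This proves the area formula. With (3), it also gives $G(\hat z_j)=G(z_j)+\vartheta$, where $\vartheta=O(\nu)$. We may assume $|\vartheta|\le\pi/4$.

If $\vartheta=0$, then $\hat z_j=z_j$. If $\vartheta>0$, Proposition 3.1 shows that $z_j<\hat z_j<z_{j+1}$, where $z_{k+1}=\infty$, and that

$$\cot\vartheta=-m(\hat z_j)\le\sum_{i\le j}\frac{w_i}{\hat z_j-z_i}\le\frac w{\hat z_j-z_j}.$$

The case $\vartheta<0$ is symmetric. Thus $|\hat z_j-z_j|\le w\tan|\vartheta|=O(w\nu)$.

Now fix $z=\hat z_j$. Here $P>0$ and $B|\omega|=P\tan|\vartheta|$, so (7) gives $\rho(z,0)=O(\nu P)$. By Cauchy–Schwarz, $m^2\le wm'$, so $T/P^2\ge R/w$. Any bounded additive term in (10) is therefore $O(wT/P^2)$. Uniformly in $\xi$, it follows that

$$\hat U(z,\xi)=\frac T{P^2}\left\{\frac{P^2}{P^2+\rho(z,\xi)^2}+O(\nu)\right\}.$$

The inequality $\hat U(z,\hat\xi_j)\ge\hat U(z,0)$ now forces $\rho(z,\hat\xi_j)=O(\sqrt\nu P)$.

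All nodes are within $2\Delta+O(w\nu)=O(\nu)$ of $z$. Hence

$$P\le B\sum_iw_i\prod_{l\ne i}|z-z_l|=O(w\nu^{k-1}).$$

For $k\ge2$, (7) then gives $|\hat\xi_j|=O(w\nu)$. ∎

**Proof of Corollary 3.1.** For small $c_*$, (4) and $S\ge0$ give the first relation below. The second follows from $m(\Delta s)=(w/\Delta)\mu(s)$.

$$1+S\asymp1+g,\qquad g(\Delta s)=\frac{w\mu'(s)}{\Delta^2+w^2\mu(s)^2}. \tag{12}$$

The fixed function $\mu'/(1+\mu^2)$ is bounded, so $H=O(1/w+w/\Delta^2)$.

Under (B4), $b\to0$ and

$$wb/\Delta=O\big(w+n^{(4k-3)\alpha-2}\log n\big).$$

Theorem 3.3 now gives (i).

For (ii), it remains to show that $\max\{1,w/\Delta\}\,e_J\to0$. Since $J\ge2n$, we have $e_J=O(H\sqrt{\log n/n})$. Also $w/\Delta\asymp n^{(2k-1)\alpha-1}$, so

$$\max\{1,w/\Delta\}\,H=\begin{cases}O(n^{1-(2k-2)\alpha}),&\alpha\le1/(2k-1),\\ O(n^{(4k-1)\alpha-2}),&\alpha>1/(2k-1).\end{cases}$$

In the stated range, the relevant exponent is below $1/2$. Since $\|C\|=O(n)$, Theorems 3.2(b) and 3.3 apply. ∎

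**Proof of Theorem 4.1.** With probability tending to one, $e\le1/2$. Then $1+\hat S\asymp1+g$ on $\mathcal I$, by (12).

(a) Outside any fixed neighbourhood of the $s_j$, the function $\mu'$ is bounded. There, $1+g(\Delta s)=O(1+w/\Delta^2)=o(h_n)$. At the sources, $g(z_j)\asymp1/w\gg h_n$. This proves the convergence. Suitable $h_n$ exist because $w/\Delta\to0$.

(b) The function $\mu'/\mu^2$ has finite limits at the $s_j$ and at infinity. It is therefore bounded outside any fixed neighbourhood of the zeros of $\mu$. There, $1+g(\Delta s)=O(1/w)=o(h_n)$. At each zero, $g(\Delta s)\asymp w/\Delta^2\gg h_n$. This proves the convergence. Suitable $h_n$ exist because $w/\Delta\to\infty$.

Every global maximizer lies in a retained slice, and no zero of $\mu$ equals an $s_j$. The last claim follows. ∎

**Proof of Theorem 4.2.** By (10), $U\asymp1/w$ at both sources. By (12), $U(0,0)=O(1+w/\Delta^2)=o(1/w)$. Moreover, $H=O(n^{1-2\alpha})$, so $e_J\to0$.

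Apply Theorem 3.2(b) with the true noise level. With probability tending to one, the corrected map is strictly larger at both sources than at the midpoint. It is a nondecreasing function of $\widehat{\mathrm{SAM}}$, so the first claim follows.

Write $\lambda=\lambda_1=\lambda_2$. In coordinates adapted to $V\oplus V^\perp$, write $C=\operatorname{diag}(\Lambda,I)$ and $\mathbf x=(\mathbf p,\mathbf r)$. Then $\|\Lambda^{-1}\|\to0$ and $\mathbf p^T\Lambda^{-1}\mathbf p=\{1+O(\epsilon)\}\mathbf x^TK^+\mathbf x$.

At the sources, $\mathbf r=0$ and $T=1/\lambda$. At the midpoint, $P=0$, $T=1/(2\lambda)$ and $\|\mathbf r\|^2\asymp\Delta^4=o(1/\lambda)$. By (9),

$$\lambda\,\mathbf p^T\Lambda^{-1}\mathbf p\to\begin{cases}1&\text{at }\mathbf x_1\text{ and }\mathbf x_2,\\ 1/2&\text{at }\mathbf x_0,\end{cases}\qquad \lambda\|\mathbf r\|^2\to0\ \text{ at all three points}. \tag{13}$$

At each of these points, $\mathbf x^T\hat C^{-1}\mathbf x=\kappa\,\mathbf x^TC^{-1}\mathbf x$, with $\kappa\to1/(1-c_0)$ in probability. Together with (13), this proves the claim for the minimum-variance power.

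For MUSIC, partition $W$ according to $V\oplus V^\perp$. Then $W_{11}\to I_2$ in probability. Given $W_{11}$, the rows of $W_{21}$ are independent $N(0,W_{11}/J)$, so $W_{21}^TW_{21}\to c_0I_2$ in probability. As before, $\|W\|+\|W^{-1}\|=O_p(1)$.

The two leading eigenvalues of $\hat C$ are at least $\lambda_{\min}(W)\lambda_{\min}(\Lambda)$, and so they diverge. If $\boldsymbol\phi$ is a unit eigenvector for one of them, say $\hat\lambda$, then

$$\|\Pi\boldsymbol\phi\|^2=\|\Pi\hat C^{1/2}\boldsymbol\phi\|^2/\hat\lambda\le\|W_{22}\|/\hat\lambda=o_p(1).$$

With probability tending to one, the leading eigenspace is thus a graph $\{(\mathbf p,E\mathbf p)\}$, with $\|E\|=o_p(1)$. Its invariance under $\hat C$ means that $\hat C_{21}+\hat C_{22}E=E(\hat C_{11}+\hat C_{12}E)$. Multiplying on the right by $\Lambda^{-1/2}$ gives

$$W_{21}+W_{22}E\Lambda^{-1/2}=E\Lambda^{1/2}\big(W_{11}+W_{12}E\Lambda^{-1/2}\big).$$

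Hence $E\Lambda^{1/2}=W_{21}+o_p(1)$ in operator norm, and

$$\|E\mathbf p\|^2=\{c_0+o_p(1)\}\,\mathbf p^T\Lambda^{-1}\mathbf p .$$

The distance from $\mathbf x$ to the graph is $\|\hat\Pi\mathbf x\|=\|(I+EE^T)^{-1/2}(\mathbf r-E\mathbf p)\|$. By (13), $\lambda\|\hat\Pi\mathbf x\|^2$ tends in probability to $c_0$ at each source and to $c_0/2$ at the midpoint. ∎

## References

[1] Barabell, A.J., Capon, J., DeLong, D.F., Johnson, J.R. and Senne, K.D., 1998. *Performance Comparison of Superresolution Array Processing Algorithms* (revised). Project report, MIT Lincoln Laboratory.

[2] Borgiotti, G.V. and Kaplan, L.J., 1979. Superresolution of uncorrelated interference sources by using adaptive array techniques. *IEEE Trans. Antennas Propag.*, **27**, 842–845.

[3] Capon, J. and Goodman, N.R., 1970. Probability distributions for estimators of the frequency-wavenumber spectrum. *Proc. IEEE*, **58**, 1785–1786.

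[4] Davidson, K.R. and Szarek, S.J., 2001. Local operator theory, random matrices and Banach spaces. In: *Handbook of the Geometry of Banach Spaces*, Vol. I. North-Holland, pp. 317–366.

[5] Gabriel, W.F., 1980. *Nonlinear Spectral Analysis and Adaptive Array Superresolution Techniques.* NRL Report 8345.

[6] Kaveh, M. and Barabell, A.J., 1986. The statistical performance of the MUSIC and the minimum-norm algorithms in resolving plane waves in noise. *IEEE Trans. Acoust. Speech Signal Process.*, **34**, 331–341.

[7] Lagunas, M.A. and Gasull, A., 1984. An improved maximum likelihood method for power spectral density estimation. *IEEE Trans. Acoust. Speech Signal Process.*, **32**, 170–173.

[8] Laurent, B. and Massart, P., 2000. Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.*, **28**, 1302–1338.

[9] Lee, H.B., 1992. Eigenvalues and eigenvectors of covariance matrices for signals closely spaced in frequency. *IEEE Trans. Signal Process.*, **40**, 2518–2535.

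[10] Mestre, X. and Lagunas, M.A., 2008. Modified subspace algorithms for DoA estimation with large arrays. *IEEE Trans. Signal Process.*, **56**, 598–614.

[11] Muirhead, R.J., 1982. *Aspects of Multivariate Statistical Theory.* Wiley, New York.

[12] Robinson, S. and Vrba, J., 1998. Functional neuroimaging by synthetic aperture magnetometry. In: *Recent Advances in Biomagnetism.* Tohoku University Press, Sendai, pp. 302–305.

[13] Schmidt, R.O., 1986. Multiple emitter location and signal parameter estimation. *IEEE Trans. Antennas Propag.*, **34**, 276–280.

[14] Sekihara, K., Sahani, M. and Nagarajan, S.S., 2005. Localization bias and spatial resolution of adaptive and non-adaptive spatial filters for MEG source reconstruction. *NeuroImage*, **25**, 1056–1067.

[15] Sokolov, V.V. and Zelevinsky, V.G., 1989. Dynamics and statistics of unstable quantum states. *Nucl. Phys. A*, **504**, 562–588.

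[16] Steinhardt, A.O., 1991. The PDF of adaptive beamforming weights. *IEEE Trans. Signal Process.*, **39**, 1232–1235.

[17] Wen, C., Lu, J., Jiang, Q. and Chui, C.K., 2026. Fisher information and the minimum mean-square error for locating closely spaced point sources. arXiv:2610.32018.

[18] Zhang, J., 2015. On nonparametric feature filters in electromagnetic imaging. *J. Statist. Plann. Inference*, **164**, 39–53.

[19] Zhang, J., Liu, C. and Green, G., 2014. Source localization with MEG data: A beamforming approach based on covariance thresholding. *Biometrics*, **70**, 121–131.
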